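\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}
\newcommand{\G}{\mathcal G_M}

\title{Towards a Simpler Theory of Adaptive Benchmarking:\\
One Inequality for the SIREN Limit Theorem and Its Bootstrap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When prompts are tuned before a language model is scored, error bars must account for selection. The SIREN protocol of Zhang et al.\ does this with repeated splits and a Gaussian multiplier bootstrap. It rests on a selection-aware central limit theorem and a bootstrap validity theorem. We give a short, self-contained proof of both. One Taylor expansion and Lindeberg's replacement argument bound the distance from the law of the scaled error to \emph{every} centered Gaussian law. At the limiting covariance, this bound gives the central limit theorem. At the sample covariance, it gives the bootstrap theorem. No limit theorem is quoted. The proof also yields a Wasserstein rate of $M^{-1/6}$ for $M$ benchmark items, and it shows that the original plug-in consistency hypothesis always holds.
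\end{abstract}

\section{Introduction}

Large language models are often evaluated after a search over prompts or programs. If the same benchmark items both choose a candidate and score it, the reported score is optimistic. Zhang, Xu, Sun, Zhou, Cao, and Aggarwal \cite{siren} address this with SIREN. Their protocol fixes a shortlist of candidates, weights them on one part of the benchmark, scores the weighted mixture on another part, and averages over several such splits. Their main result has two halves. The estimator is asymptotically linear in the items and asymptotically Gaussian, and a multiplier bootstrap reproduces its law.

The original proof follows the protocol layer by layer. It expands the score table, the selector, the product of weights and held-out scores, and finally the average over splits. A conditional Lindeberg--Feller theorem then gives the Gaussian limit. A second argument shows that the bootstrap has the same limit, under a plug-in consistency hypothesis. A third argument verifies that hypothesis under an extra smoothness condition.

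Two observations make most of these steps unnecessary. First, the true and the estimated contribution of an item are values of one Lipschitz function at two nearby points. A single identity for this function identifies the linear term and shows that the bootstrap needs no centering. Second, the bootstrap law is itself a centered Gaussian. A finite-sample comparison of the error with all centered Gaussians therefore covers the limit and the bootstrap together. Lindeberg's argument provides such a comparison, because the noise that smooths the test function can also absorb a mismatch in covariance. The tools are classical, and Appendix~\ref{app:related} gives their sources. What we add is their arrangement into one short proof.

\medskip\noindent\textbf{Key contributions.}
\begin{itemize}
\item We prove Theorems 1 and 2 of \cite{siren}, in their formal versions (Theorems 3 and 4 there), from Taylor's formula, Chebyshev's inequality, and the fact that sums of independent Gaussians are Gaussian.
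\item The same proof removes the plug-in hypothesis and gives a rate. It also shows that the bootstrap approximates the sampling law even if the covariance has no limit.
\item We deduce coverage of the intervals and bands when the limiting variance is nonzero, and show by example that this condition cannot be omitted.
\end{itemize}

\section{Problem formulation}
\label{sec:problem}

We use the model of \cite{siren} and, as there, condition on the completed tuning stage. A \emph{cell} $c\in\{1,\dots,d\}$ is a pair consisting of a system and a tuning budget. Cell $c$ has a fixed shortlist of $K_c$ candidates, called artifacts. It also has a fixed measurable \emph{selector} $g_c$, such as softmax, which maps $\R^{K_c}$ into the probability simplex of $\R^{K_c}$.

The benchmark has $M$ items. The \emph{design} consists of $R$ pairs $(D_r,E_r)$ of disjoint subsets of $\{1,\dots,M\}$, and it generates a $\sigma$-field $\G$. The scoring sets $D_r$ have size $m$, and the held-out sets $E_r$ have size $\ell$. The split weights $\omega_r\ge0$ are $\G$-measurable and sum to one.

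Let $X^S_{irc},X^T_{irc}\in[0,1]^{K_c}$ be the scores that the shortlist of cell $c$ would receive on item $i$ in split $r$, in the scoring and held-out roles respectively. They include any execution randomness. Stack them over $r$ and $c$ into one vector $X_i\in[0,1]^p$. The $X_i$ are i.i.d.\ and independent of the design, while the coordinates of one $X_i$ may be arbitrarily dependent. Write $s_{rc}=\E X^S_{1rc}$ and $t_{rc}=\E X^T_{1rc}$.

\section{SIREN}
\label{sec:siren}

We recall the estimator and the bootstrap of \cite{siren}, and then state the results.

\subsection{Protocol}

Each split produces two vectors of average scores, and the estimator combines them:
\[
\widehat S_{rc}=\frac1m\sum_{i\in D_r}X^S_{irc},\qquad
\widehat T_{rc}=\frac1\ell\sum_{i\in E_r}X^T_{irc},\qquad
\widetilde\theta_c=\sum_{r=1}^R\omega_r\,g_c(\widehat S_{rc})^\top\widehat T_{rc}.
\]
The target is the mean of $\widetilde\theta=(\widetilde\theta_c)_{c\le d}$ given the design. The scaled error is
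\[
Z_M=\sqrt M\,\big(\widetilde\theta-\E[\widetilde\theta\mid\G]\big)\in\R^d,
\]
and $P_M$ denotes its conditional law given $\G$.

\subsection{Bootstrap}

The contribution of item $i$ is the vector $\Psi_i\in\R^d$ with coordinates
\begin{equation}
\label{eq:psi}
\Psi_{ic}=\sum_{r=1}^R\omega_r\Big[
\frac M\ell\mathbf 1_{\{i\in E_r\}}\,g_c(s_{rc})^\top(X^T_{irc}-t_{rc})
+\frac Mm\mathbf 1_{\{i\in D_r\}}\,t_{rc}^\top Dg_c(s_{rc})(X^S_{irc}-s_{rc})\Big],
\end{equation}
where $Dg_c$ is the Jacobian. The two terms record the influence of the item through evaluation and through selection. Put
\[
\Omega_M=\frac1M\sum_{i=1}^M\E[\Psi_i\Psi_i^\top\mid\G].
\]
The estimated contribution $\widehat\Psi_i$ is given by \eqref{eq:psi} with $(\widehat S_{rc},\widehat T_{rc})$ in place of $(s_{rc},t_{rc})$. At points where $g_c$ is not differentiable, $Dg_c$ may be defined in any measurable way. With i.i.d.\ standard normal $\zeta_i$ independent of the data, the bootstrap vector is
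\[
G_M^*=\frac1{\sqrt M}\sum_{i=1}^M\zeta_i\Big(\widehat\Psi_i-\frac1M\sum_{k=1}^M\widehat\Psi_k\Big).
\]
Let $P_M^*$ be its conditional law given $\G$ and $\widehat\Psi_1,\dots,\widehat\Psi_M$.

\subsection{Theoretical guarantees}

We work under Assumption 1 of \cite{siren}, restated as Assumption~\ref{ass} in Appendix~\ref{app:proofs}. It requires fixed dimensions, split sizes of order $M$, and selectors with two bounded derivatives near the mean scores. Norms are Euclidean for vectors and operator norms for matrices. We compare laws in the Wasserstein distance
\[
W(P,P')=\sup\Big\{\Big|\int h\,dP-\int h\,dP'\Big| : h\colon\R^d\to\R\text{ is $1$-Lipschitz}\Big\}.
\]
The statements in \cite{siren} restrict this supremum to $|h|\le1$, so convergence in $W$ implies them.

\begin{theorem}[Selection-aware CLT]
\label{thm:clt}
Under Assumption~\ref{ass} there is a constant $C$ such that, for all large $M$ and every realization of the design,
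\begin{equation}
\label{eq:lin}
\E\Big[\Big\|Z_M-\frac1{\sqrt M}\sum_{i=1}^M\Psi_i\Big\|\;\Big|\;\G\Big]\le CM^{-1/2},
\end{equation}
and, for every positive semidefinite $d\times d$ matrix $\Sigma$,
\begin{equation}
\label{eq:main}
W\big(P_M,\N(0,\Sigma)\big)\le C\big(M^{-1/6}+\|\Sigma-\Omega_M\|^{1/2}\big).
\end{equation}
In particular $Z_M=M^{-1/2}\sum_i\Psi_i+o_p(1)$. If $\Omega_M\to_p\Omega$ for a deterministic matrix $\Omega$, then $W(P_M,\N(0,\Omega))\to_p0$.
\end{theorem}

Any of these matrices may be singular. Since \eqref{eq:main} holds for all $\Sigma$ at once, we may evaluate it at a matrix computed from the data. Choosing the bootstrap covariance gives the second theorem.

\begin{theorem}[Multiplier bootstrap validity]
\label{thm:boot}
Under Assumption~\ref{ass}, $W(P_M^*,P_M)=O_p(M^{-1/6})$. If $\Omega_M\to_p\Omega$ for a deterministic matrix $\Omega$, then also $W(P_M^*,\N(0,\Omega))\to_p0$.
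\end{theorem}

Theorem 4 of \cite{siren} assumes, for both conclusions, that $\Omega_M$ converges and that $M^{-1}\sum_i\|\widehat\Psi_i-\Psi_i\|^2\to_p0$. Here the first hypothesis serves only to name a limit, and the second follows from Assumption~\ref{ass}.

\begin{corollary}[Intervals and bands]
\label{cor}
Suppose that Assumption~\ref{ass} holds and $\Omega_M\to_p\Omega$ for a deterministic $\Omega$. Let $\nu(z)=\max_{a\in\mathcal C}|a^\top z|$, where $\mathcal C\subset\R^d$ is finite and $a^\top\Omega a>0$ for at least one $a\in\mathcal C$. For $\alpha\in(0,1)$, let $\widehat\kappa$ be the $(1-\alpha)$-quantile of $\nu$ under $P_M^*$. Then
\[
\PP\big(\nu(Z_M)\le\widehat\kappa\mid\G\big)\to_p1-\alpha .
\]
\end{corollary}

A single vector $a$ gives a pointwise interval or an interval for a contrast. The standard basis gives the simultaneous band. The coverage sentence in Theorem 2 of \cite{siren} states no variance condition, but Remark~\ref{rem} shows that it fails without one.

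\section{Comparison with existing proofs}

The only earlier proof of these theorems that we know is the original one. Table~\ref{tab} lists its steps and what replaces them.

\begin{table}[ht]
\centering\small
\caption{Steps of the two proofs. Numbers in the middle column refer to \cite{siren}.}
\label{tab}
\medskip
\begin{tabular}{p{0.17\linewidth}p{0.45\linewidth}p{0.28\linewidth}}
\toprule
Step & Original proof & This proof\\
\midrule
Linearization & Four successive expansions, with three remainder terms for each split (Lemmas 1--4) & One remainder, \eqref{eq:taylor}\\[2pt]
Gaussian limit & Conditional Lindeberg--Feller, Cram\'er--Wold, and a subsequence argument (Lemma 4) & Lemma~\ref{lem}, proved in full\\[2pt]
Centering & Bounds on the true and estimated averages (Theorem 4) & Exactly zero, by \eqref{eq:id}\\[2pt]
Plug-in error & Assumed, then checked term by term under global smoothness (Proposition 2) & $v\mapsto\Psi_i(v)$ is Lipschitz\\[2pt]
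Bootstrap law & Continuity of the matrix square root, then comparison through the limit (Theorem 4) & Substitution in \eqref{eq:main}\\
\bottomrule
\end{tabular}
\end{table}

One could also assemble a proof from the delta method, a triangular-array central limit theorem, and the delta residuals of \cite{telschow}. That route still needs a bound like \eqref{eq:taylor}, because $Z_M$ is centered at an expectation, which the delta method does not control. It must then transfer the quoted limit theorems to a random design, pass from weak convergence to a supremum over test functions, and show separately that Gaussian laws depend continuously on their covariance. Lemma~\ref{lem} replaces the quoted theorems and these three steps.

\section{Conclusion}

Both guarantees for SIREN follow from the finite-sample inequality \eqref{eq:main}, evaluated at two covariance matrices. The exponent $1/6$ is what the shortest argument gives, and we do not claim that it is sharp. As in \cite{siren}, hard selection near ties and growing shortlists lie outside the assumptions.

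\appendix

\section{Related works}
\label{app:related}

One line of work proves limit theorems for estimators built from several splits of one sample. It includes results for cross-validation \cite{austern,bayle} and for general split-sample estimators \cite{fava}. The closest work is \cite{siren}, to which the protocol, the contributions \eqref{eq:psi}, and the qualitative forms of both theorems are due. We also keep its starting point for the bootstrap, namely that $P_M^*$ is Gaussian with an empirical covariance. We use none of its lemmas.

Another line concerns smooth functions of sample means. Controlling the expectation of such a function by Taylor's formula near the mean, and by boundedness elsewhere, goes back at least to Cram\'er \cite[\S27.7]{cramer}. Pinelis and Molzon \cite{pinelis} derive optimal-order normal approximations from a quadratic remainder bound. The vectors $\widehat\Psi_i$ are a split-weighted form of the delta residuals of Telschow, Davenport, and Schwartzman \cite{telschow}, who note that such residuals sum to zero and estimate the right covariance. Appendix~\ref{app:formulas} puts the whole SIREN estimator in this form.

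The remaining line concerns Gaussian approximation and the multiplier bootstrap \cite{cck}. Lemma~\ref{lem} is Lindeberg's replacement method \cite{lindeberg} with Gaussian smoothing, as presented for example in \cite{pollard}. Adding an independent Gaussian to correct a covariance is a familiar device for martingales \cite{cattaneo}. Belloni and Oliveira \cite[Corollary 2.1]{belloni} compare a martingale with a Gaussian of arbitrary data-dependent covariance, for smooth test functions, and apply this to the bootstrap. Lemma~\ref{lem} is an elementary counterpart of their bound, and we do not claim it as new. Kojevnikov \cite{kojevnikov} develops a general theory of conditional bootstrap consistency without a limit law. We can do without such a theory because our bounds are uniform over designs.

\section{Proofs for Section~\ref{sec:siren}}
\label{app:proofs}

\subsection{Formal setup and assumptions}

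\begin{assumption}[The regime of \cite{siren}]
\label{ass}
The numbers $d$, $R$, and $K_c$ are fixed as $M\to\infty$. The sizes $m$ and $\ell$ are deterministic, and $m/M$ and $\ell/M$ have limits in $(0,1)$. The vectors $X_1,\dots,X_M\in[0,1]^p$ are i.i.d.\ and independent of $\G$; their law may depend on $M$. There are $\delta_0>0$ and $C_g<\infty$ such that, for all large $M$ and all $r,c$, the selector $g_c$ is $C^2$ on the ball of radius $\delta_0$ about $s_{rc}$, with first and second derivatives bounded there by $C_g$.
\end{assumption}

Take $M$ large and condition on one of the finitely many possible designs. This fixes the splits and the weights, and it leaves the law of the $X_i$ unchanged. In the proofs of the two theorems, $\E$ and $\PP$ refer to this conditional model. Constants $C$ may change from line to line, but they depend neither on $M$ nor on the design. The resulting $O_p$ bounds therefore hold unconditionally as well. Constants $C_d$ depend only on $d$.

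\subsection{One formula for the true and plug-in contributions}
\label{app:formulas}

Let $\mu=(s_{rc},t_{rc})_{r,c}=\E X_1$ and $\widehat V=(\widehat S_{rc},\widehat T_{rc})_{r,c}$. Let $A_i$ be the diagonal $p\times p$ matrix with entries $(M/m)\mathbf 1_{\{i\in D_r\}}$ on the scoring coordinates of split $r$ and $(M/\ell)\mathbf 1_{\{i\in E_r\}}$ on its held-out coordinates. Then
\[
\|A_i\|\le C,\qquad \frac1M\sum_iA_i=I,\qquad \frac1M\sum_iA_iX_i=\widehat V .
\]
Thus $\widehat V$ has mean $\mu$ and is an average of independent bounded vectors, so
\begin{equation}
\label{eq:var}
\E\|\widehat V-\mu\|^2\le C/M .
\end{equation}

For $v=(x_{rc},y_{rc})_{r,c}\in[0,1]^p$, define
\[
F(v)=\Big(\sum_r\omega_r\,g_c(x_{rc})^\top y_{rc}\Big)_{c\le d}\in[0,1]^d,
\qquad
\Psi_i(v)=DF(v)A_i(X_i-v).
\]
Here row $c$ of $DF(v)$ has the block $\omega_ry_{rc}^\top Dg_c(x_{rc})$ in position $x_{rc}$, the block $\omega_rg_c(x_{rc})^\top$ in position $y_{rc}$, and zeros elsewhere. Comparing with Section~\ref{sec:siren}, we have
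\[
\widetilde\theta=F(\widehat V),\qquad \Psi_i=\Psi_i(\mu),\qquad \widehat\Psi_i=\Psi_i(\widehat V).
\]
Averaging over $i$ gives, for every $v$, the identity
\begin{equation}
\label{eq:id}
\frac1M\sum_i\Psi_i(v)=DF(v)(\widehat V-v).
\end{equation}
On the convex set $Q=\{v\in[0,1]^p:\|v-\mu\|<\delta_0\}$, the first two derivatives of $F$ are bounded by $C$. Hence each $\Psi_i(\cdot)$, as a product of bounded Lipschitz factors, is bounded by $C$ and $C$-Lipschitz on $Q$.

\subsection{Comparison with an arbitrary Gaussian}

\begin{lemma}[Lindeberg replacement with a covariance mismatch]
\label{lem}
Let $Y_1,\dots,Y_M$ be independent centered random vectors in $\R^d$ with $\|Y_i\|\le b$, where $b>0$. Let their sum $L$ have covariance $\Lambda$. Then, for every positive semidefinite $\Sigma$,
\[
W\big(\operatorname{Law}(L),\N(0,\Sigma)\big)\le C_d\,\varepsilon,
\qquad\text{where }\varepsilon=bM^{1/3}+\|\Sigma-\Lambda\|^{1/2}.
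\]
\end{lemma}

\begin{proof}
Take $U\sim\N(0,I)$, with density $\varphi$, and $Y_i'\sim\N(0,\operatorname{Cov}Y_i)$, independent of each other and of the $Y_i$. Put $L'=\sum_iY_i'$. For a $1$-Lipschitz function $h$, let $f(x)=\E h(x+\varepsilon U)$. For any third-order partial derivative $\partial^3$, differentiating the Gaussian kernel and using $\int\partial^3\varphi=0$ gives
\[
|\partial^3f(x)|=\varepsilon^{-3}\Big|\int\big(h(x+\varepsilon u)-h(x)\big)\,\partial^3\varphi(u)\,du\Big|\le C_d\,\varepsilon^{-2}.
\]
Now replace $Y_i$ by $Y_i'$, one index at a time. At step $i$, expand $f$ to second order about $\sum_{k<i}Y_k'+\sum_{k>i}Y_k$, which is independent of $Y_i$ and $Y_i'$. These two vectors have the same mean and covariance, so only the remainders survive in expectation. Both have third absolute moment at most $C_db^3$. Summing over $i$,
\[
\big|\E h(L+\varepsilon U)-\E h(L'+\varepsilon U)\big|=|\E f(L)-\E f(L')|\le C_d\,Mb^3\varepsilon^{-2}\le C_d\,\varepsilon .
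\]
The matrix $\Lambda-\Sigma+\varepsilon^2I$ has its eigenvalues in $[0,2\varepsilon^2]$. So $L'+\varepsilon U\sim\N(0,\Lambda+\varepsilon^2I)$ has the law of $G+U'$, where $G\sim\N(0,\Sigma)$ and $U'\sim\N(0,\Lambda-\Sigma+\varepsilon^2I)$ are independent. Since $h$ is $1$-Lipschitz,
\[
|\E h(L)-\E h(G)|\le\E\|\varepsilon U\|+C_d\,\varepsilon+\E\|U'\|\le(C_d+3\sqrt d)\,\varepsilon .\qedhere
\]
\end{proof}

\subsection{Selection-aware linearization}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Let $\rho(v)=F(v)-F(\mu)-DF(\mu)(v-\mu)$. Then
\begin{equation}
\label{eq:taylor}
\|\rho(v)\|\le C\|v-\mu\|^2\qquad\text{for all }v\in[0,1]^p .
\end{equation}
On $Q$ this is Taylor's formula. Off $Q$ it holds because $\rho$ is bounded and $\|v-\mu\|\ge\delta_0$. Put $L=M^{-1/2}\sum_i\Psi_i$. By \eqref{eq:id} at $v=\mu$, and since $\E\widehat V=\mu$,
\[
Z_M-L=\sqrt M\,\big(\rho(\widehat V)-\E\rho(\widehat V)\big).
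\]
Hence $\E\|Z_M-L\|\le CM^{-1/2}$ by \eqref{eq:var} and \eqref{eq:taylor}. This is \eqref{eq:lin}, and it implies $W(P_M,\operatorname{Law}(L))\le CM^{-1/2}$. Lemma~\ref{lem} applies to $Y_i=\Psi_i/\sqrt M$ with $b=C/\sqrt M$ and $\Lambda=\Omega_M$, so the triangle inequality gives \eqref{eq:main}. The last two claims follow from Markov's inequality and from the choice $\Sigma=\Omega$.
\end{proof}

\subsection{Multiplier bootstrap validity}

\begin{proof}[Proof of Theorem~\ref{thm:boot}]
By \eqref{eq:id} at $v=\widehat V$, we have $\sum_i\widehat\Psi_i=0$. Therefore
\[
P_M^*=\N\big(0,\Sigma(\widehat V)\big),\qquad\text{where }\Sigma(v)=\frac1M\sum_i\Psi_i(v)\Psi_i(v)^\top .
\]
The map $\Sigma(\cdot)$ is $C$-Lipschitz on $Q$, and $\PP(\widehat V\notin Q)\le C/M$ by \eqref{eq:var}. On the event $\{\widehat V\in Q\}$,
\[
\|\Sigma(\widehat V)-\Omega_M\|\le C\|\widehat V-\mu\|+\|\Sigma(\mu)-\Omega_M\| .
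\]
Each term on the right measures the deviation of an average of $M$ independent bounded summands from its mean. Both are $O_p(M^{-1/2})$ by Chebyshev's inequality. Evaluating \eqref{eq:main} at $\Sigma=\Sigma(\widehat V)$ gives
\[
W(P_M,P_M^*)\le CM^{-1/6}+O_p(M^{-1/4}).
\]
The second claim follows from Theorem~\ref{thm:clt} and the triangle inequality.
\end{proof}

This completes the proof of both theorems. The plug-in hypothesis of \cite{siren} is a by-product, since $\max_i\|\widehat\Psi_i-\Psi_i\|\le C\|\widehat V-\mu\|$ on $\{\widehat V\in Q\}$.

\subsection{Coverage of intervals and bands}

\begin{proof}[Proof of Corollary~\ref{cor}]
This is the standard quantile argument. Let $H$, $H_M$, and $H_M^*$ be the distribution functions of $\nu$ under $\N(0,\Omega)$, $P_M$, and $P_M^*$. Under $\N(0,\Omega)$, the terms with $a^\top\Omega a=0$ vanish almost surely and the others have no atoms, so $H$ is continuous. Since $\nu$ is Lipschitz, we can approximate $\mathbf 1_{\{\nu\le u\}}$ from above and below by Lipschitz functions. The two theorems then give $H_M(u)\to_pH(u)$ and $H_M^*(u)\to_pH(u)$ for every $u$.

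For small $\eta>0$, choose $u_\pm$ with $H(u_\pm)=1-\alpha\pm\eta$. Then $u_-<\widehat\kappa\le u_+$ with probability tending to one, and so
\[
H_M(u_-)-o_p(1)\le\PP\big(\nu(Z_M)\le\widehat\kappa\mid\G\big)\le H_M(u_+)+o_p(1).
\]
The outer terms tend in probability to $1-\alpha-\eta$ and $1-\alpha+\eta$, and $\eta$ is arbitrary.
\end{proof}

\begin{remark}[Coverage can fail when the variance is zero]
\label{rem}
Take $d=R=1$, $m=\ell=\lfloor M/2\rfloor$, and two artifacts. The first always scores $0$, and the second scores $0$ or $1$ with equal probability. Let the selector give the second artifact weight $\min\{(x_2-\frac12)^2,1\}$. Then Assumption~\ref{ass} holds and $\Omega_M=0$. Write $\widehat S,\widehat T$ for the two averages of the second artifact, and put $\xi_M=2\sqrt m(\widehat S-\frac12)$, which converges in law to $\xi\sim\N(0,1)$. The estimator $\widetilde\theta=(\widehat S-\frac12)^2\,\widehat T$ has mean $1/(8m)$. Its squared bootstrap standard error is
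\[
\widehat\sigma^2=\frac{\Sigma(\widehat V)}M
=\frac{4\widehat T^2(\widehat S-\frac12)^2\,\widehat S(1-\widehat S)+(\widehat S-\frac12)^4\,\widehat T(1-\widehat T)}m .
\]
Thus $8m(\widetilde\theta-\E\widetilde\theta)=\xi_M^2-1+o_p(1)$ and $8m\widehat\sigma=2|\xi_M|+o_p(1)$. With $z\approx1.96$ the normal quantile, the nominal $95\%$ interval has limiting coverage $\PP(|\xi^2-1|\le2z|\xi|)\approx0.81$. Theorems~\ref{thm:clt} and~\ref{thm:boot} still apply, as do Theorems 3 and 4 of \cite{siren}. Here they say only that $P_M$ and $P_M^*$ both collapse to the origin.
\end{remark}

\end{document}
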